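\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xb}{\overline{X}}

\title{On the optimality of hybrid dividend strategies with two fixed costs, for L\'evy processes with upward or completely monotone jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We take the surplus of a company to be a L\'evy process with finite mean, and maximise the expected net dividends until ruin, discounted at rate $\delta$.

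Periodic dividends can be paid at the times of a Poisson process of rate $\gamma$, at a fixed cost $\chi_p\ge0$. Immediate dividends can be paid at any time, at a fixed cost $\chi>0$ and a proportional cost $1-\beta\in[0,1)$. Avanzi, Lau and Wong solved this problem for Brownian motion with $\chi_p=0$.

We prove that a strategy described by at most five levels is optimal in two settings: when there are no downward jumps, and when both jump densities are completely monotone and $\gamma\chi_p\le(\gamma+\delta)\chi$. The last condition cannot simply be dropped. Immediate dividends are paid on a single interval of surplus values, which is a half-line if $\beta>\gamma/(\gamma+\delta)$ and is bounded or empty if $\beta<\gamma/(\gamma+\delta)$. In the second setting, with heavy-tailed losses and $\chi_p=0$, a bounded interval is needed for some $\beta$ and $\chi$, however profitable the company is.
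\end{abstract}

\section{Introduction}

\subsection{Background}

A company that distributes its surplus early gains from discounting, but brings its ruin closer. The dividend problem asks for the best balance, and in particular whether it is reached by a rule with only a few levels. When the surplus can jump downwards this is not always so (Azcue and Muler, 2005). Loeffen (2008) showed that a barrier is optimal for spectrally negative L\'evy processes with a completely monotone jump density. With a fixed cost per payment, two levels suffice under a similar hypothesis (Loeffen, 2009), and for all spectrally positive processes (Bayraktar, Kyprianou and Yamazaki, 2014).

A parallel literature allows payments only at Poisson times. Noba, P\'erez, Yamazaki and Yano (2018) proved the optimality of a periodic barrier in the spectrally negative, completely monotone case. Avanzi, Lau and Wong (2020, 2021b) added a fixed cost for processes with one-sided jumps, and Kelbert, Mingachev and Moreno-Franco (2026) did so for a diffusion with reinsurance. Mata, Noba and P\'erez (2025) allow two-sided jumps in a model where capital injections prevent ruin.

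\subsection{Two types of dividends and their fixed costs}

Companies often combine regular dividends with occasional extraordinary ones. With proportional costs only, this joint problem was solved by Avanzi, Tu and Wong (2016) for Brownian motion and by P\'erez and Yamazaki (2020) for spectrally positive processes. P\'erez, Yamazaki and Zhang (2025) treat an inventory analogue.

The closest work to ours is Avanzi, Lau and Wong (2021a), hereafter ALW. They take a Brownian surplus and charge a fixed cost on the extraordinary (immediate) dividends. Their main result, Theorem 7.1, is that a hybrid $(a_p,a_c,b)$ strategy is optimal when the drift is non-negative and $\beta>\gamma/(\gamma+\delta)$. For the other parameter values they obtain periodic or liquidation strategies. Their proofs depend on the explicit Brownian value function. In Remark 2.3 they leave open the case of a fixed cost on periodic dividends, and predict that the periodic barrier then splits in two. To our knowledge, the joint problem has not been solved with that second fixed cost, with downward jumps, or with jumps and any fixed cost.

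\subsection{Contributions and structure of the paper}

Theorem \ref{main} gives the form of an optimal strategy, with both fixed costs and for either sign of the mean, for two classes of L\'evy processes with finite mean.

The first class consists of all such processes without downward jumps. Here the two fixed costs need not be related. As Brownian motion is included, this confirms the prediction of ALW.

The second class has completely monotone jump densities in both directions, and requires $\gamma\chi_p\le(\gamma+\delta)\chi$. It contains Cram\'er--Lundberg models with hyperexponential or finite-mean Pareto (Lomax) claims, double exponential jump-diffusions, variance gamma processes, and stable processes of index above one. We show that some restriction on $\chi_p$ is needed in this class. We also show that a dichotomy of ALW fails for heavy-tailed losses: a profitable company may need immediate dividends even though $\beta<\gamma/(\gamma+\delta)$.

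We do not construct a candidate solution. We study the value function itself, and exclude every other shape by comparing its dynamic programming inequalities at a few extremal points. Testing at extremal points is the usual device of viscosity theory, as in Azcue and Muler (2005). Comparing one integro-differential equation at two points, by means of the shape of the jump law, also appears in Loeffen and Palmowski (2026). The main new steps are the comparisons in Sections \ref{Sper} and \ref{Scm}, which deal with two payment types and with jumps in both directions.

Section \ref{Smodel} gives the model and the main theorem, and Section \ref{Sver} the tools. Sections \ref{Sper} and \ref{Simm} determine where each type of dividend is paid, and Section \ref{Sopt} proves the theorem. Section \ref{Ssn} gives formulas when there are no upward jumps. Section \ref{Sthr} discusses the two thresholds on the costs, and Section \ref{Sconc} concludes.

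\section{The model}\label{Smodel}

\subsection{The surplus before dividends}

Under $\Pb_x$, the process $X$ is a L\'evy process started at $x$, with L\'evy measure $\nu$ and any Gaussian coefficient. We write $\Pb$ and $\E$ when $x=0$. We assume $\E|X(1)|<\infty$, and put
\[
\mu=\E X(1),\qquad \Xb(t)=\sup_{s\le t}X(s),\qquad \tau=\inf\{t\ge0:X(t)<0\}.
\]
For a closed set $B$, let $\sigma_B=\inf\{t\ge0:X(t)\in B\}$.

\subsection{Dividends}

Let $T_1<T_2<\cdots$ be the arrival times of an independent Poisson process of rate $\gamma>0$. A strategy $\pi=(D_p,D_c)$ records the cumulative periodic and immediate dividends. Both are non-decreasing right-continuous step processes, null at $0-$, and adapted to the usual filtration of $X$ and the Poisson process. The process $D_p$ jumps only at the times $T_i$.

Put $D=D_p+D_c$ and $X^\pi=X-D$. The strategy is admissible if, whenever a payment is made at time $t$, we have $X^\pi(s)\ge0$ for all $s\le t$. Thus no payment exceeds the surplus, and none follows ruin.

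\subsection{The expected present value of dividends}

Fix $\delta>0$, $\beta\in(0,1]$, $\chi>0$ and $\chi_p\ge0$, and write
\[
q=\gamma+\delta,\qquad \rho=\frac{\gamma}{\gamma+\delta}.
\]
The value of an admissible strategy is
\[
V(x;\pi)=\E_x\sum_{t\ge0}e^{-\delta t}\Big[(\Delta D_p(t)-\chi_p)1_{\{\Delta D_p(t)>0\}}+(\beta\Delta D_c(t)-\chi)1_{\{\Delta D_c(t)>0\}}\Big].
\]
Let $v(x)=\sup_\pi V(x;\pi)$ for $x\ge0$, and $v(x)=0$ for $x<0$. A strategy is optimal if it attains $v(x)$ for every $x\ge0$.

Let $v_\infty$ be the value function when immediate dividends are forbidden. We refer to that problem as the case $\chi=\infty$. It defines the critical fixed cost
\begin{equation}\label{chistar}
\chi^*(\beta)=\sup_{0\le y\le x}\big\{\beta(x-y)-v_\infty(x)+v_\infty(y)\big\}\in[0,\infty].
\end{equation}

\subsection{The relevant strategies}

\begin{definition}\label{defhyb}
Let $a_p\ge0$ and $a_p+\chi_p\le b_p\le\infty$. Let $a_c\ge a_p$, and let the window $B$ be empty or a closed interval with left end $b_1>a_c$. Until ruin, the hybrid $(a_p,b_p;a_c,B)$ strategy
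\begin{enumerate}
\item reduces the surplus to $a_p$ by a periodic dividend at each $T_i$ at which it is at least $b_p$;
\item reduces the surplus to $a_c$ by an immediate dividend whenever it lies in $B$.
\end{enumerate}
If $B$ is empty, we call it the periodic $(a_p,b_p)$ strategy.
\end{definition}

The hybrid $(a_p,a_c,b)$ strategy of ALW has $b_p=a_p$ and $B=[b,\infty)$. Their liquidation strategies correspond to $a_p=b_p=a_c=0$.

\subsection{Main results}

A function $n$ on $(0,\infty)$ is completely monotone if $n(z)=\int e^{-rz}\,m(dr)$ for a measure $m$ on $[0,\infty)$. We allow $n=0$. Except in Section \ref{Scounter}, we make the following assumption.

\begin{assumption}\label{ass}
At least one of the following holds.
\begin{description}
\item[(P)] $\nu((-\infty,0))=0$.
\item[(CM)] $\nu(dz)=\big(n_+(z)1_{\{z>0\}}+n_-(-z)1_{\{z<0\}}\big)dz$ with $n_+$ and $n_-$ completely monotone, and $\rho\chi_p\le\chi$.
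\end{description}
\end{assumption}

\begin{theorem}\label{main}
Let $\E|X(1)|<\infty$, $\beta\in(0,1]$, $\chi>0$ and $\chi_p\ge0$, and suppose that Assumption \ref{ass} holds. Then $\chi^*(\beta)$ is finite if and only if $\beta\le\rho$. Moreover:
\begin{enumerate}
\item If $\chi\ge\chi^*(\beta)$, a periodic $(a_p,b_p)$ strategy is optimal.
\item If $\chi<\chi^*(\beta)$, then $v\ne v_\infty$, and a hybrid $(a_p,b_p;a_c,B)$ strategy with $B\neq\emptyset$ and $b_1\ge a_c+\chi/\beta$ is optimal. Its window is $[b_1,\infty)$ if $\beta\ge\rho$, and is a bounded interval $[b_1,b_2]$ if $\beta<\rho$.
\end{enumerate}
In both cases one can take $b_p=a_p$ when $\chi_p=0$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
& $\chi<\chi^*(\beta)$ & $\chi\ge\chi^*(\beta)$\\ \hline
$0<\beta<\rho$ & hybrid, $B=[b_1,b_2]$ & periodic\\
$\beta=\rho$ & hybrid, $B=[b_1,\infty)$ & periodic\\
$\rho<\beta\le1$ & hybrid, $B=[b_1,\infty)$ & does not occur
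\end{tabular}
\caption{Optimal strategies under Assumption \ref{ass}, for any sign of $\mu$.}\label{tab}
\end{table}

For Brownian motion with $\chi_p=0$, the last row of Table \ref{tab} is the optimality of a hybrid $(a_p,a_c,b)$ strategy proved by ALW. The number $\rho=\E e^{-\delta T_1}$ is the present value of one unit paid at the next periodic date. The cost condition in (CM) therefore says that the fixed cost of paying now is at least the present value of the fixed cost of paying at that date. It holds whenever $\chi_p\le\chi$.

\section{Dynamic programming and a verification lemma}\label{Sver}

For $x\ge0$ define
\[
M_pv(x)=\sup_{0\le y\le x}\{v(y)+x-y\}-\chi_p,\qquad M_cv(x)=\sup_{0\le y\le x}\{v(y)+\beta(x-y)\}-\chi,
\]
and put
\[
w=\max(v,M_pv),\qquad S=\{x\ge0:v(x)=M_cv(x)\},\qquad K=\delta\int_0^\infty e^{-\delta t}\,\E\Xb(t)\,dt<\infty .
\]
This section and the next also apply to $\chi=\infty$, with $M_cv=-\infty$ and $S=\emptyset$. The first four lemmas are of a standard kind and are proved in Appendices \ref{A1}--\ref{A4}.

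\begin{lemma}\label{basic}
The function $v$ is non-decreasing and continuous on $[0,\infty)$. There it satisfies $0\le v(x)\le x+K$, $v\ge M_cv$ and
\begin{equation}\label{incr}
v(x+\eps)-v(x)\le\eps+(\eps+K)\E_xe^{-\delta\tau},\qquad \eps>0.
\end{equation}
If $v(0)>0$ then $\Pb(\tau>0)=1$. In all cases $v(X(\tau))=0$ almost surely on $\{\tau<\infty\}$. Changing $\chi_p$ by $\eta$ changes $v(x)$ by at most $\eta\gamma/\delta$, and changing $\beta$ by $\eta$ changes it by at most $\eta(x+K)$.
\end{lemma}

In particular $S$ is closed. If $x\in S$, a maximiser $y$ in $M_cv(x)$ has $\beta(x-y)\ge\chi$, because $v(y)\le v(x)$. Using the same $y$ in $M_cv(x\pm s)$ gives
\begin{equation}\label{tangent}
v(x\pm s)\ge v(x)\pm\beta s,\qquad x\in S,\quad 0<s<\chi .
\end{equation}

\begin{lemma}\label{dpp}
Under $\Pb_x$, $x\ge0$, the process
\[
Y(t)=e^{-q(t\wedge\tau)}v(X(t\wedge\tau))+\gamma\int_0^{t\wedge\tau}e^{-qs}w(X(s))\,ds
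\]
is a uniformly integrable supermartingale, and $Y(t\wedge\sigma_S)$ is a martingale.
\end{lemma}

Given a hybrid strategy and a function $f$, let $f_p(y)=f(y)$ for $y<b_p$, and $f_p(y)=f(a_p)+y-a_p-\chi_p$ for $y\ge b_p$. Define
\[
\T f(x)=\E_x\Big[\gamma\int_0^{\sigma_B\wedge\tau}e^{-qs}f_p(X(s))\,ds+e^{-q\sigma_B}\big(f(a_c)+\beta(X(\sigma_B)-a_c)-\chi\big)1_{\{\sigma_B<\tau\}}\Big].
\]

\begin{lemma}[Verification]\label{ver}
The value $V$ of a hybrid strategy satisfies $\T V=V$. Let $f$ be measurable on $[0,\infty)$ with at most linear growth. If $\T f\le f$ then $V\le f$, and if $\T f=f$ then $V=f$. In particular, the strategy is optimal if $v_p=w$, $B=S$, and $v(x)=v(a_c)+\beta(x-a_c)-\chi$ on $S$.
\end{lemma}

The next lemma replaces the Hamilton--Jacobi--Bellman equation and needs no derivatives. Write
\[
\I f(x)=\int\big(f(x+z)-f(x)\big)\,\nu(dz).
\]
If $f$ has at most linear growth and a local extremum at $x$, this is well defined, possibly infinite.

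\begin{lemma}\label{test}
Let $f:\mathbb R\to\mathbb R$ have at most linear growth and finitely many discontinuities. Suppose that the restrictions of $f$ and $g$ to $[0,\infty)$ are continuous. Let $x>0$, or let $x=0$ and $v(0)>0$. Suppose that, under $\Pb_x$,
\[
e^{-qt}f(X(t))+\int_0^te^{-qs}g(X(s))\,ds
\]
is a submartingale when stopped at $\tau$ or on leaving some neighbourhood of $x$, whichever comes first. If $f$ has a local maximum at $x$, then $\I f(x)-qf(x)+g(x)\ge0$. For a supermartingale and a local minimum, the reverse inequality holds.
\end{lemma}

Finally, we need a form of the variation diminishing property of the exponential kernel (Karlin, 1968).

\begin{lemma}\label{sign}
Assume (CM). Let $y_0\le a$, and let $h$ be measurable with at most linear growth, $h\le0$ on $(-\infty,y_0)$ and $h\ge0$ on $(y_0,a)$. Put
\[
F(x)=\int_{-\infty}^ah(y)\,n_-(x-y)\,dy,\qquad x\ge a .
\]
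Then $F$ is smooth on $(a,\infty)$, and $F(a+)=F(a)\in[-\infty,\infty]$. Let $F_k=(-1)^kF^{(k)}$. If $F_k(x)>0$ for some $x>a$ and $k\ge0$, then $h$ is positive somewhere, and $F_{k+1}\ge0$ on $(a,x]$.
\end{lemma}

\begin{proof}
The limit at $a$ follows from monotone convergence for $h^+$ and $h^-$, since at most one of the two integrals is infinite. For $x>a$, Fubini's theorem gives
\[
F_k(x)=\int_{(0,\infty)}r^ke^{-r(x-y_0)}\hat h(r)\,m(dr),\qquad \hat h(r)=\int_{-\infty}^ah(y)e^{r(y-y_0)}dy .
\]
The function $\hat h$ is non-decreasing, because $(y-y_0)h(y)\ge0$. If $F_k(x)>0$, then $\hat h$ is positive somewhere, and hence so is $h$. There is then $r_0\in[0,\infty)$ with $(r-r_0)\hat h(r)\ge0$ for all $r>0$. It follows that $F_{k+1}\ge r_0F_k$, so $e^{r_0x}F_k(x)$ is non-increasing. Thus $F_k>0$ and $F_{k+1}\ge0$ on $(a,x]$.
\end{proof}

\section{The periodic dividends}\label{Sper}

\begin{proposition}\label{per}
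There is $a_p\in[0,\infty)$ such that $v(x)-x$ is non-decreasing on $[0,a_p]$ and non-increasing on $[a_p,\infty)$.
\end{proposition}

\begin{proof}
Suppose first that $\chi_p>0$. Fix $0<\eps<\min(\chi_p,\chi)$ and put
\[
u(x)=v(x+\eps)-v(x)-\eps\quad(x\in\mathbb R),\qquad \tilde u(x)=w(x+\eps)-w(x)-\eps\quad(x\ge0).
\]

\emph{Step 1: we have $\min(u,0)\le\tilde u\le\max(u,0)$ on $[0,\infty)$.} The lower bound follows from $M_pv(x+\eps)\ge M_pv(x)+\eps$. If $w(x+\eps)=v(x+\eps)$, then $\tilde u(x)\le u(x)$. Otherwise the best periodic payment at $x+\eps$ exceeds $\chi_p>\eps$. The level it leaves is then below $x$, so $M_pv(x)\ge w(x+\eps)-\eps$ and $\tilde u(x)\le0$.

\emph{Step 2: two extremal points.} We claim that, on $[0,\infty)$, a negative value of $u$ is never followed by a positive one. Suppose otherwise, and let $x_0=\inf\{x\ge0:u(x)<0\}$. By \eqref{incr}, $\limsup_{x\to\infty}u(x)\le0$. Hence $u$ attains a positive maximum over $[x_0,\infty)$ at some $x_2>x_0$. It attains a negative minimum over $[0,x_2]$ at some $x_1\in[x_0,x_2)$.

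By \eqref{tangent}, $x_2+\eps\notin S$. Also $x_1\notin S$. Indeed, if $x_1\in S$, then \eqref{tangent} and minimality give $v(y+\eps)-v(y)\ge\beta\eps$ for all $y\in[0,x_1]$. Summing such increments and using monotonicity gives $v(x_1)\ge v(y)+\beta(x_1-y)-\eps$ for these $y$. Then $v(x_1)>M_cv(x_1)$, a contradiction.

Apply Lemma \ref{dpp} to $X+\eps$ and to $X$, and subtract. The process in Lemma \ref{test}, with $f=u$ and $g=\gamma\tilde u-\delta\eps$, is then a submartingale near $x_2$ and a supermartingale near $x_1$. At $x_2$, Step 1 gives
\begin{equation}\label{atx2}
\I u(x_2)\ge qu(x_2)-\gamma\tilde u(x_2)+\delta\eps>\delta\eps .
\end{equation}
Under (P) we have $\I u(x_2)\le0$, and the claim follows.

\emph{Step 3: the comparison under (CM).} For $x_0\le x\le x_2$ put
\[
F(x)=\int_{-\infty}^{x_0}u(y)\,n_-(x-y)\,dy,\qquad R(x)=\int_{x_2}^\infty\big(u(x_2)-u(y)\big)n_+(y-x)\,dy .
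\]
The function $R$ is non-negative and non-decreasing. Since $u(x_2)$ is positive and maximal on $[x_0,\infty)$, we have $\I u(x_2)\le F(x_2)-R(x_2)$. In particular $F(x_2)>0$.

On $(-\infty,0)$ the function $u(y)=v(y+\eps)-\eps$ is non-decreasing, and $u\ge0$ on $[0,x_0)$. Lemma \ref{sign} with $k=0$ therefore gives $F(x_1)\ge F(x_2)$.

Lemma \ref{test} applies at $x_1$. This is clear if $x_1>0$. If $x_1=0$, then $x_0=0$, and $F(x_2)>0$ forces $u(0-)>0>u(0)$. So $0$ is a local minimum of $u$, and $v(0)=u(0-)-u(0)>0$. In both cases Step 1 gives $\I u(x_1)\le\delta u(x_1)+\delta\eps<\delta\eps$. On the other hand, $u(x_1)$ is negative and minimal on $[x_0,x_2]$, so
\[
\I u(x_1)\ge F(x_1)-R(x_1)\ge F(x_2)-R(x_2)\ge\I u(x_2).
\]
This contradicts \eqref{atx2} and proves the claim.

\emph{Step 4: conclusion.} Let $f(x)=v(x)-x$. Suppose that $f(y)<\min(f(x),f(z))$ for some $0\le x<y<z$. By continuity, for small $\eps$ the same holds with $y$ and $z$ in $x+\eps\mathbb N$. This contradicts the claim. So $f$ is quasi-concave on $[0,\infty)$. Quasi-concavity is preserved under limits, so by Lemma \ref{basic} it also holds when $\chi_p=0$.

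If $f$ were non-decreasing on $[0,\infty)$, we would have $w=v$ and $S=\emptyset$. By Lemma \ref{ver}, paying nothing would be optimal, so $f(x)=-x$, which is absurd. Hence $f$ attains its maximum, and we take $a_p$ to be a maximiser.
\end{proof}

Put
\[
P(x)=v(a_p)+x-a_p-\chi_p,\qquad b_p=\inf\{x\ge a_p:P(x)\ge v(x)\}.
\]
Then $b_p\ge a_p+\chi_p$, and $b_p=a_p$ if $\chi_p=0$. On $[0,a_p]$ we have $M_pv=v-\chi_p$. On $[a_p,\infty)$ we have $M_pv=P$, and $P-v$ is non-decreasing. Therefore $w=v_p$, and
\begin{equation}\label{wform}
w=\max(v,P)\quad\text{and}\quad v-P\le\chi_p\qquad\text{on }[a_p,\infty).
\end{equation}

\section{The immediate dividends}\label{Simm}

Suppose that $S\ne\emptyset$. Let $b_1=\min S$ and
\[
\varphi(x)=v(x)-v(b_1)-\beta(x-b_1),\qquad x\in\mathbb R .
\]
The inequality $v\ge M_cv$ and the definition of $S$ say that, for $x\ge0$,
\begin{equation}\label{draw}
\max_{[0,x]}\varphi-\varphi(x)\le\chi,\qquad\text{with equality exactly when }x\in S .
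\end{equation}
Let $a_c$ be the largest maximiser of $\varphi$ on $[0,b_1]$. Then $\varphi(a_c)=\chi$, $\varphi\ge0$ on $[a_c,\infty)$, and $b_1-a_c\ge\chi/\beta$. As $\beta\le1$, the function $\varphi$ is non-decreasing on $[0,a_p]$. Hence $b_1>a_p$ and $a_c\ge a_p$.

\begin{proposition}\label{imm}
If $S\neq\emptyset$, then $S$ is a closed interval, and $v(x)=v(a_c)+\beta(x-a_c)-\chi$ on $S$.
\end{proposition}

By \eqref{draw}, it suffices to show that $\varphi=0$ on $[b_1,d]$ for each $d\in S$. Suppose that this fails for some $d$. Write $a=a_c$ and $b=b_1$, and let $c$ maximise $\varphi$ on $[b,d]$, so that $\varphi(c)>0$. Then \eqref{draw} gives
\begin{equation}\label{four}
\varphi(d)=(\varphi(c)-\chi)^+<\varphi(c),\qquad \varphi\ge\varphi(d)\text{ on }[c,\infty),\qquad c\notin S .
\end{equation}
In particular $a<b<c<d$. We derive a contradiction in each case of Assumption \ref{ass}.

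\subsection{When there are no downward jumps}

\begin{proof}[Proof of Proposition \ref{imm} under (P)]
Fix $0<s<\chi$, and let $H(x)=v(x+s)+v(x-s)-2v(x)$ for $x\ge b$. This function is bounded by \eqref{incr}, and it is non-negative on $S$ by \eqref{tangent}. Since $b-s>a_p$ and $P$ is affine, \eqref{wform} gives
\[
w(x+s)+w(x-s)-2w(x)\ge\min(H(x),0),\qquad x\ge b .
\]
Started from $x\ge b$, the process $X$ stays in $[b,\infty)$ up to time $\sigma_S$. Lemma \ref{dpp}, applied to $X+s$, $X-s$ and $X$, yields
\[
H(x)\ge\gamma\,\E_x\int_0^{\sigma_S}e^{-qt}\min\big(H(X(t)),0\big)\,dt\ge\rho\min\Big(\inf_{[b,\infty)}H,\,0\Big).
\]
Since $\rho<1$, it follows that $H\ge0$. As $s$ is arbitrary, $\varphi$ is convex on $[b,\infty)$. It is also non-negative there and vanishes at $b$, so it is non-decreasing. This contradicts \eqref{four}.
\end{proof}

\subsection{When the jump densities are completely monotone}\label{Scm}

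We construct a smooth function $\Theta$. The inequalities at $b,c,d$ will force $\Theta(a)<\Theta(b)$, and those at $a,b$ will force the opposite.

\begin{proof}[Proof of Proposition \ref{imm} under (CM)]
\emph{Step 1: four inequalities.} Let $\theta=\gamma$ if $c\ge b_p$, and $\theta=0$ otherwise. Put $p=\delta+\theta$. The functions $L=v-\varphi$ and $\Lambda=\beta\mu-pL+\theta P$ are affine. Define
\[
\Ec=\Lambda+\I\varphi-p\varphi,\qquad \kappa=\gamma(w-v)-\theta(P-v).
\]
By \eqref{wform} and the choice of $\theta$, we have $\kappa\ge0$ on $[a,\infty)$, $\kappa(c)=0$ and $\kappa(a)\le\theta\chi_p$. For the last bound, note that $\theta=0$ implies $a<b_p$.

The process $e^{-qt}L(X(t))-\int_0^te^{-qs}(\beta\mu-qL(X(s)))\,ds$ is a martingale. By Lemma \ref{dpp}, we may thus use Lemma \ref{test} with $f=\varphi$ and $g=\gamma w+\beta\mu-qL$. For this choice $\I f-qf+g=\Ec+\kappa$. Now $b$ and $d$ are local minima of $\varphi$, and $c\notin S$ is a local maximum. Hence
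\begin{equation}\label{bcd}
\Ec(b)\le0,\qquad \Ec(c)\ge0,\qquad \Ec(d)\le0 .
\end{equation}
If $a>0$ or $v(0)>0$, then $a\notin S$ is also a local maximum of $\varphi$ on $\mathbb R$, and
\begin{equation}\label{ata}
\Ec(a)\ge-\theta\chi_p .
\end{equation}

\emph{Step 2: splitting the jump term.} Let $\psi$ equal $0$ on $(-\infty,b)$, $\varphi$ on $[b,d]$, and $\varphi(d)$ on $(d,\infty)$. Then $0\le\psi\le\varphi(c)$. Put
\begin{align*}
F(x)&=\int_{-\infty}^a\big(\chi-\varphi(y)\big)n_-(x-y)\,dy, && x\ge a,\\
Q(x)&=\int_{-\infty}^b\varphi(y\vee a)\,n_-(x-y)\,dy, && x\ge b,\\
R(x)&=\int_d^\infty\big(\varphi(y)-\varphi(d)\big)n_+(y-x)\,dy, && x\le d .
\end{align*}
With $\Theta=\Lambda-F+R$ and $G=\Theta+Q$, we have
\begin{equation}\label{split}
\Ec=G+\I\psi-p\varphi\qquad\text{at }b,\ c\text{ and }d .
\end{equation}
The integrands of $Q$ and $R$ are non-negative. So $Q$ is non-negative, non-increasing and convex on $(b,\infty)$, and all derivatives of $R$ are non-negative on $(-\infty,d)$.

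Lemma \ref{sign} applies to $F$. Indeed, $\chi-\varphi\ge0$ on $[0,a)$, while
\begin{equation}\label{neg}
\chi-\varphi(y)=v(a)-\beta a+\beta y\quad\text{for }y<0,\qquad v(a)-\beta a\ge v(0)\ge0 .
\end{equation}

The numbers $Q(b)$, $R(d)$, $\I\psi(b)$ and $\I\psi(d)$ all exceed $-\infty$. By \eqref{bcd} and \eqref{split} they are therefore finite. By monotone convergence, $G$ is continuous on $[b,d]$.

\emph{Step 3: the points $b,c,d$.} Let
\[
J=\int_{-\infty}^c\big(\varphi(c)-\psi(y)\big)n_-(c-y)\,dy\ge0 .
\]
We have $\I\psi(b)\ge0$ and $\I\psi(c)\le-J$. In particular $J$ is finite, by \eqref{bcd}. Since $\psi\ge\varphi(d)$ on $[c,d]$ and $n_-$ is non-increasing,
\[
-\I\psi(d)\le\int_{-\infty}^c\big(\varphi(d)-\psi(y)\big)n_-(d-y)\,dy\le J .
\]
Thus \eqref{bcd} and \eqref{split} give
\[
G(b)\le0,\qquad G(c)\ge p\varphi(c)+J,\qquad G(d)\le p\varphi(d)+J .
\]
So $G(c)>\max(G(b),G(d))$, and $G'$ takes a positive value followed by a negative one. Hence there is $x\in(b,d)$ with $G'(x)>0>G''(x)$.

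\emph{Step 4: moving to the left.} Since $Q'\le0\le Q''$, we have $\Theta'(x)>0>\Theta''(x)$. Then $F''(x)>R''(x)\ge0$. Lemma \ref{sign} with $k=2$ gives $F'''\le0$ on $(a,x]$, so $\Theta'''\ge0$ there. It follows that $\Theta''<0$, and then that $\Theta'>0$, on all of $(a,x]$. As $\Theta(a+)=\Theta(a)$, we obtain
\begin{equation}\label{up}
\Theta(a)<\Theta(b).
\end{equation}
Lemma \ref{sign} also shows that $\chi-\varphi$ is positive somewhere on $(-\infty,a)$. By \eqref{neg}, this excludes the case $a=v(0)=0$. So \eqref{ata} holds.

\emph{Step 5: the points $a,b$.} Since $\varphi\le\chi=\varphi(a)$ on $[a,b]$ and $n_+$ is non-increasing,
\[
\I\varphi(a)\le-F(a)+\int_b^\infty\varphi(y)\,n_+(y-a)\,dy\le-F(a)+R(a)+\I\psi(b).
\]
With \eqref{ata}, this gives $\Theta(a)+\I\psi(b)\ge p\chi-\theta\chi_p$. The right-hand side is non-negative, because $q\chi\ge\gamma\chi_p$. On the other hand, \eqref{bcd} and \eqref{split} give $\Theta(b)+\I\psi(b)\le-Q(b)\le0$. Hence $\Theta(a)\ge\Theta(b)$, which contradicts \eqref{up}.
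\end{proof}

\section{Optimality}\label{Sopt}

Let $\zeta$ be an independent exponential time of rate $q$, and let $I=-\inf_{s\le\zeta}X(s)$ under $\Pb$. Both $X(\zeta)$ and $I$ are integrable. With $w_\infty=\max(v_\infty,M_pv_\infty)$, Lemma \ref{dpp} for $\chi=\infty$ gives
\begin{equation}\label{res}
v_\infty(x)=\rho\,\E\big[w_\infty(x+X(\zeta));\,I\le x\big],\qquad x\ge0 .
\end{equation}

\begin{lemma}\label{growth}
The function $v_\infty(x)-\rho x$ is bounded on $[0,\infty)$. If $V$ is the value of a hybrid strategy with a bounded or empty window, then $V(x)-\rho x$ is bounded above.
\end{lemma}

\begin{proof}
For the first claim, use $y-\chi_p\le w_\infty(y)\le y+K$ and $x\Pb(I>x)\le\E I$ in \eqref{res}. For the second, use $V=\T V$. Since $V_p(y)\le y+K$, the first term of $\T V(x)$ is at most $\rho(x+K+\E|X(\zeta)|)$. The second term is bounded because $B$ is.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
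By Propositions \ref{per} and \ref{imm} and Lemma \ref{ver}, the hybrid $(a_p,b_p;a_c,S)$ strategy is optimal. In the same way, $v_\infty$ is attained by a periodic strategy. In both cases $b_p=a_p$ if $\chi_p=0$. By Lemma \ref{growth}, $\chi^*(\beta)$ is finite exactly when $\beta\le\rho$.

The condition $\chi\ge\chi^*(\beta)$ means that $v_\infty\ge M_cv_\infty$. Suppose that it holds, and let $\T$ be the operator of the optimal strategy. The supermartingale property for $\chi=\infty$ gives $\T v_\infty\le v_\infty$. By Lemma \ref{ver}, $v=v_\infty$. This proves part 1.

Now let $\chi<\chi^*(\beta)$. Then $v\ne v_\infty$, because $v\ge M_cv$. Hence $S\ne\emptyset$. If $S$ is bounded, Lemma \ref{growth} and $v(x)\ge\beta x-\chi$ give $\beta\le\rho$. If $S$ is unbounded, then $v$ is eventually affine with slope $\beta$, and $v\ge v_\infty$ gives $\beta\ge\rho$.

It remains to show that $S$ is unbounded when $\beta=\rho$. Take $\beta_j\downarrow\rho$ with $\beta_j\in(\rho,1]$. The corresponding value functions $v_j$ converge to $v$ locally uniformly, and their windows are half-lines $[\ell_j,\infty)$. In the $j$th optimal strategy, no immediate dividend is paid before $X$ reaches $\ell_j$. Removing the immediate dividends leaves an admissible strategy, so
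\[
v_j(x)\le v_\infty(x)+\delta\int_0^\infty e^{-\delta t}\,\E_x\big[\Xb(t);\,\Xb(t)\ge \ell_j\big]dt .
\]
If $\ell_j\to\infty$, this gives $v=v_\infty$, which is false. So a subsequence of $(\ell_j)$ has a finite limit $\ell$. Passing to the limit in $v_j=M_cv_j$ shows that $(\ell,\infty)\subset S$.
\end{proof}

\section{The optimal levels when there are no upward jumps}\label{Ssn}

In this section (CM) holds with $n_+=0$, and $X$ does not have monotone paths. For $r>0$, the scale function $W_r$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and has Laplace transform $1/(\log\E e^{sX(1)}-r)$ for large $s$.

We use three facts from Kyprianou (2014, Chapter 8). First, $W_r\in C^1(0,\infty)$, since $\nu$ has no atoms. Second, for $0\le x\le b$ and $\sigma=\sigma_{[b,\infty)}$,
\begin{equation}\label{exit}
\E_x[e^{-r\sigma};\,\sigma<\tau]=W_r(x)/W_r(b).
\end{equation}
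Third, the $r$-potential density of $X$ killed at $\sigma\wedge\tau$ is $W_r(x)W_r(b-y)/W_r(b)-W_r(x-y)$.

For a hybrid strategy with a non-empty window, put
\begin{align*}
U_1(x)&=W_\delta(x)+\gamma\int_{b_p}^xW_q(x-y)\big(W_\delta(y)-W_\delta(a_p)\big)dy,\\
U_2(x)&=\gamma\int_{b_p}^xW_q(x-y)(y-a_p-\chi_p)\,dy,
\end{align*}
where the integrals are zero for $x\le b_p$. Define
\[
C(a_p,b_p,a_c,b_1)=\frac{\beta(b_1-a_c)-\chi+U_2(b_1)-U_2(a_c)}{U_1(b_1)-U_1(a_c)} .
\]
For $\chi_p=0$ and $b_p=a_p$, these expressions are those of ALW (Section 5), as are the derivative conditions below.

\begin{proposition}\label{sn}
In the setting of this section, such a strategy has value $CU_1-U_2$ on $[0,b_1]$. If $\chi<\chi^*(\beta)$, the optimal levels found in Sections \ref{Sper} and \ref{Simm} maximise $C$. They satisfy
\[
v'(b_1-)=\beta,\qquad v'(a_c)=\beta\ \text{ if }a_c>0,\qquad v'(a_p)=1\ \text{ if }a_p>0 .
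\]
\end{proposition}

\begin{proof}
By $V=\T V$ and the facts above, $V=C'W_q-\gamma W_q*V_p$ on $[0,b_1]$ for some constant $C'$. Laplace transforms give $W_q=W_\delta+\gamma W_q*W_\delta$. Hence
\[
V-C'W_\delta=-\gamma W_q*(V_p-C'W_\delta).
\]
Gronwall's lemma gives $V=C'W_\delta$ on $[0,b_p\wedge b_1]$. Substituting the definition of $V_p$ then gives $V=C'U_1-U_2$ on $[0,b_1]$. The relation $V(b_1)=V(a_c)+\beta(b_1-a_c)-\chi$ shows that $C'=C$.

As $x\downarrow0$, the last display is $O(xW_q(x))$, and $W_q(x)\sim W_\delta(x)$. Thus $V(x)/W_\delta(x)\to C$, and the optimal levels maximise $C$.

For these levels let $\bar v=CU_1-U_2$ on $(0,\infty)$. This function is differentiable on a neighbourhood of $(0,b_1]$. That is clear if $b_p>b_1$. If $b_p\le b_1$, it holds because $y-a_p-\chi_p-C(W_\delta(y)-W_\delta(a_p))$ is absolutely continuous and vanishes at $y=b_p$. Maximality of $C$ in its last argument says that
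\[
\bar v(x)\ge\bar v(a_c)+\beta(x-a_c)-\chi,\qquad x>a_c,
\]
with equality at $b_1$. So $\bar v'(b_1)=\beta$. The other two conditions hold because $a_c$ and $a_p$, when positive, are interior local maximisers of $v(x)-\beta x$ and $v(x)-x$.
\end{proof}

\section{On the two thresholds}\label{Sthr}

\subsection{When $\beta<\gamma/(\gamma+\delta)$ and losses are heavy-tailed}

For Brownian motion with $\mu\ge0$ and $\chi_p=0$, ALW (Theorem 4.1) show that immediate dividends are useless when $\beta\le\rho$. This does not extend to heavy-tailed losses.

\begin{proposition}\label{heavy}
Assume (CM), $\chi_p=0$, and $\int_1^\infty e^{rz}n_-(z)\,dz=\infty$ for all $r>0$. Whatever the value of $\mu$, there is $\beta_0\in[0,\rho)$ such that $\chi^*(\beta)>0$ for $\beta>\beta_0$. For $\beta_0<\beta<\rho$ and $0<\chi<\chi^*(\beta)$, a hybrid strategy with a bounded non-empty window is optimal, and no purely periodic strategy is.
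\end{proposition}

\begin{proof}
Let $a$ be the periodic level for $\chi=\infty$, and let $k=v_\infty(a)-a$. Then $w_\infty(y)=y+k$ for $y\ge a$. For $t\ge0$ and $x=a+t$, \eqref{res} gives
\[
Z(t):=\frac{v_\infty(x)}{\rho}-x-k-\frac\mu q=\E\Big[w_\infty(x+X(\zeta))1_{\{I\le x\}}-\big(x+X(\zeta)+k\big);\ I>t\Big].
\]
On $\{I>t\}$ we have $x<a+I$. Dominated convergence therefore gives $Z(t)\to0$ as $t\to\infty$.

By the Wiener--Hopf factorisation, $X(\zeta)+I$ is independent of $I$ (Kyprianou, 2014, Chapter 6). Since $w_\infty\ge0$,
\[
Z(t)\ge\E(I-t)^+-A\,\Pb(I>t),\qquad A=v_\infty(a)+\E[X(\zeta)+I]\ge0 .
\]
Suppose that $Z\le0$ everywhere. The function $\E(I-t)^+$ has derivative $-\Pb(I>t)$ almost everywhere, so it must decay at least exponentially. Then $\E e^{-rX(s)}<\infty$ for some $r,s>0$. This is equivalent to $\int_1^\infty e^{rz}n_-(z)\,dz<\infty$ (Sato, 1999, Theorem 25.3), which we have excluded.

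So $Z$ is positive somewhere and tends to zero. Hence there are $0\le y<x$ with $\beta_0:=(v_\infty(x)-v_\infty(y))/(x-y)<\rho$. Now apply \eqref{chistar} and Theorem \ref{main}.
\end{proof}

\begin{remark}
These payments need not liquidate the company. Let $X$ be a spectrally negative stable process of index in $(1,2)$, plus any drift. Then $v(0)=0$ and $W_\delta(x)/x\to\infty$ as $x\downarrow0$. Waiting until the surplus reaches $1$ gives $v(x)\ge v(1)W_\delta(x)/W_\delta(1)$ for $x\le1$, by \eqref{exit}. So $v(x)>x$ for small $x>0$, and $a_c\ge a_p>0$.
\end{remark}

\subsection{When the periodic fixed cost is large}\label{Scounter}

The condition $\rho\chi_p\le\chi$ was used only in Step 5 of Section \ref{Scm}. It cannot be removed, even for exponential claims.

\begin{proposition}\label{counter}
Let $X$ be the Cram\'er--Lundberg process with premium rate $4$, claim rate $1$ and exponential claims of mean $1$. Let $\gamma=\delta=1$ and $\beta=2/3$. For every sufficiently small $\chi>0$, there is $\chi_p\ge1/10$ such that no strategy of Definition \ref{defhyb} is optimal.
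\end{proposition}

\begin{proof}
The proof is a connectedness argument in $\chi_p$; see Appendix \ref{A5}.
\end{proof}

\section{Conclusion}\label{Sconc}

Under Assumption \ref{ass}, an optimal strategy needs only two levels for periodic dividends, and one target and one window for immediate dividends. The hybrid, periodic and liquidation strategies of the Brownian model are instances of this rule. We have not proved that the levels are unique, and we do not claim that $\rho$ is the best constant in the condition $\rho\chi_p\le\chi$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Avanzi, B., Lau, H., Wong, B., 2020. Optimal periodic dividend strategies for spectrally positive L\'evy risk processes with fixed transaction costs. \emph{Insurance Math. Econom.} 93. arXiv:2003.13275.

Avanzi, B., Lau, H., Wong, B., 2021a. On the optimality of joint periodic and extraordinary dividend strategies. \emph{European J. Oper. Res.} 295. arXiv:2006.00717.

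Avanzi, B., Lau, H., Wong, B., 2021b. Optimal periodic dividend strategies for spectrally negative L\'evy processes with fixed transaction costs. \emph{Scand. Actuar. J.} arXiv:2004.01838.

Avanzi, B., Tu, V., Wong, B., 2016. On the interface between optimal periodic and continuous dividend strategies in the presence of transaction costs. \emph{ASTIN Bull.} 46.

Azcue, P., Muler, N., 2005. Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15.

Bayraktar, E., Kyprianou, A.E., Yamazaki, K., 2014. Optimal dividends in the dual model under transaction costs. \emph{Insurance Math. Econom.} 54. arXiv:1301.7525.

Karlin, S., 1968. \emph{Total Positivity}. Stanford University Press.

Kelbert, M., Mingachev, A.N., Moreno-Franco, H.A., 2026. An optimal periodic dividend and risk control problem for an insurance company with fixed transaction costs. arXiv:2612.09710.

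Kyprianou, A.E., 2014. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer.

Loeffen, R.L., 2008. On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.} 18.

Loeffen, R.L., 2009. An optimal dividends problem with transaction costs for spectrally negative L\'evy processes. \emph{Insurance Math. Econom.} 45.

Loeffen, R., Palmowski, Z., 2026. Three-barrier optimal strategies for dividend-injection problem for spectrally negative L\'evy processes. arXiv:2612.48233.

Mata, D., Noba, K., P\'erez, J.-L., 2025. On optimal periodic dividend and capital injection strategies for general L\'evy models. arXiv:2505.06554.

Noba, K., P\'erez, J.-L., Yamazaki, K., Yano, K., 2018. On optimal periodic dividend strategies for L\'evy risk processes. \emph{Insurance Math. Econom.} 80. arXiv:1708.01678.

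P\'erez, J.-L., Yamazaki, K., 2020. Optimality of hybrid continuous and periodic barrier strategies in the dual model. \emph{Appl. Math. Optim.} 82. arXiv:1612.02444.

P\'erez, J.-L., Yamazaki, K., Zhang, Q., 2025. An inventory system with two supply modes and L\'evy demand. arXiv:2510.26039.

Sato, K., 1999. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\endgroup

\appendix

\section{Proof of Lemma \ref{basic}}\label{A1}

Payments that are admissible from $x$ remain so from any larger surplus, so $v$ is non-decreasing. Admissibility gives $D\le\Xb$. Hence the discounted gross dividends are at most $\delta\int_0^\infty e^{-\delta t}\Xb(t)\,dt$, which has mean $x+K$. This proves the upper bound and the statement on $\beta$. The statement on $\chi_p$ follows from $\E\sum_ie^{-\delta T_i}=\gamma/\delta$. A payment at time $0$ shows that $v\ge M_cv$, since merging two simultaneous payments only saves a fixed cost.

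By Blumenthal's law, $\Pb(\tau>0)$ is $0$ or $1$. In the first case nothing can be paid from zero, so $v(0)=0$. In the second case the strong Markov property gives $X(\tau)<0$ on $\{\tau<\infty\}$. In both cases $v(X(\tau))=0$.

Now work under $\Pb$, and let $\tau_x=\inf\{t:X(t)<-x\}$. Let $0\le x<y$, and let $D$ be admissible from $y$. From $x$, cancel the first $y-x$ units of dividends and make no payment from time $\tau_x$ on. Before $\tau_x$ the new surplus is $\min(x+X,\,y+X-D)$, so this strategy is admissible. The cancellation loses at most $y-x$. The other lost payments occur in $[\tau_x,\tau_y]$. Therefore
\begin{equation}\label{couple}
v(y)-v(x)\le y-x+\delta\int_0^\infty e^{-\delta t}\,\E\Big[\sup_{s\in[\tau_x,\tau_y],\ s\le t}(y+X(s))^+\Big]dt,
\end{equation}
where an empty supremum is zero. Since $X(\tau_x)\le-x$, the strong Markov property at $\tau_x$ gives \eqref{incr}.

Fix $z\ge0$. As $y\downarrow z$ we have $\tau_y\downarrow\tau_z$. If $z>0$, then also $\tau_x\uparrow\tau_z$ almost surely as $x\uparrow z$. To see this, let $\tau'$ be the limit. By quasi-left-continuity, $X(\tau')\le-z$ on $\{\tau'<\infty\}$. If $\Pb(\tau=0)=1$, the strong Markov property gives $\tau'=\tau_z$. Otherwise the running infimum of $X$ is a step function that moves only at downward jumps of $X$. As $\nu$ has no atoms on $(-\infty,0)$, almost surely no such jump lands at $-z$. Again $\tau'=\tau_z$.

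Since $X(\tau_x)\le-x$ and the paths are c\`adl\`ag, the supremum in \eqref{couple} tends to zero almost surely as $x\uparrow z$ and $y\downarrow z$. For $z=0$ we keep $x=0$. The supremum is at most $y+\Xb(t)$, so dominated convergence proves continuity. \qed

\section{Proof of Lemma \ref{dpp}}\label{A2}

We have $\sup_te^{-\delta t}\Xb(t)\le\delta\int_0^\infty e^{-\delta s}\Xb(s)\,ds$. So $Y$ is dominated by an integrable variable. It is right-continuous by Lemma \ref{basic}.

Fix $\eta>0$. Divide $[0,\infty)$ into countably many intervals $[x_j,x_{j+1})$ on which $v$ and $w$ vary by at most $\eta$. Let $\sigma$ be a stopping time of $X$, and pay nothing before $\sigma\wedge T_1$. If the company is then alive with surplus in $[x_j,x_{j+1})$, act as if the surplus were $x_j$. That is, make the best periodic decision if the time is $T_1$, and then follow an $\eta$-optimal strategy. Integrating out $T_1$ gives $v(x)\ge\E_xY(\sigma)-2\eta$. Hence $v(x)\ge\E_xY(\sigma)$, and the Markov property shows that $Y$ is a supermartingale.

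Conversely, let $\pi$ be admissible. Before $T_1$ only $X$ is observed. So, up to $T_1$, the time of the first immediate payment agrees with a stopping time $\sigma$ of $X$. Given the history up to $\sigma\wedge T_1$, the remaining payments form an admissible strategy for the restarted processes. They are worth at most $v$ of the remaining surplus. Integrating out $T_1$ gives
\[
V(x;\pi)\le\E_xY(\sigma)-\E_x\big[e^{-q\sigma}(v-M_cv)(X(\sigma));\ \sigma<\tau\big].
\]
Take strategies whose values tend to $v(x)$, with associated times $\sigma^j$. Then $\E_xY(\sigma^j)\to v(x)$, and the last expectation tends to zero.

Let $\sigma_n$ be the entrance time of the closed set $\{y\ge0:v(y)-M_cv(y)\le1/n\}$. For fixed $n$ and $t$, it follows that $\Pb_x(\sigma^j<\sigma_n\wedge\tau\wedge t)\to0$. Hence
\[
\E_xY(\sigma_n\wedge t)=\lim_j\E_xY(\sigma^j\wedge\sigma_n\wedge t)\ge\lim_j\E_xY(\sigma^j)=v(x).
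\]
By quasi-left-continuity, $\sigma_n\uparrow\sigma_S$ and $X(\sigma_n\wedge t\wedge\tau)\to X(\sigma_S\wedge t\wedge\tau)$ almost surely. As $v$ is upper semicontinuous on $\mathbb R$, Fatou's lemma gives $\E_xY(\sigma_S\wedge t)\ge v(x)$. The stopped supermartingale thus has constant mean, and is a martingale. \qed

\section{Proof of Lemma \ref{ver}}\label{A3}

Let $\vartheta_1,\vartheta_2,\dots$ be the successive times that are either periodic dates or times of immediate payments. The strong Markov property at $\vartheta_1$ gives $V=\T V$. Iterating, $\T^nf(x)$ is the value of the payments up to $\vartheta_n$, plus the expectation of $e^{-\delta\vartheta_n}f(X^\pi(\vartheta_n))$ on survival to that time.

Each immediate payment is at least $b_1-a_c>0$, and $D\le\Xb$. So $\vartheta_n\to\infty$, and the discounted fixed costs are integrable. Dominated convergence gives $\T^nf\to V$. As $\T$ is monotone, the claims on $f$ follow. Under the last conditions of the lemma, $\T v(x)=\E_xY(\sigma_S)=v(x)$ by Lemma \ref{dpp}. \qed

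\section{Proof of Lemma \ref{test}}\label{A4}

Replacing $(f,g)$ by $(f-f(x),\,g-qf(x))$, we may assume that $f(x)=0$. Take $r>0$ so small that $f\le0$ on $[x-2r,x+2r]$, and put
\[
f_r(y)=f(y)\min\big(1,(|y-x|/r-1)^+\big).
\]
Then $f_r\ge f$, and $f_r=0$ on $[x-r,x+r]$. For small $\eta<r/2$, let $\sigma=\eta\wedge\tau\wedge\inf\{t:|X(t)-x|>\eta\}$. This time is almost surely positive; for $x=0$ use Lemma \ref{basic}.

The value $f_r(X(\sigma))$ can be non-zero only if $X$ jumps at $\sigma$. The submartingale property and the compensation formula therefore give
\[
0\le\E_x\int_0^\sigma e^{-qs}\Big(\int f_r(X(s)+z)\,\nu(dz)+g(X(s))\Big)ds .
\]
The map $y\mapsto\int f_r(y+z)\,\nu(dz)$ is continuous at $x$ by dominated convergence. Here we use that $f_r$ is continuous on $(0,\infty)$ and that $\nu$ has no atoms on $(-\infty,0)$. Divide by $\E_x\int_0^\sigma e^{-qs}ds$ and let $\eta\downarrow0$. This gives $\int f_r(x+z)\,\nu(dz)+g(x)\ge0$. Now let $r\downarrow0$ and use monotone convergence. For the second claim, apply the first to $(-f,-g)$. \qed

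\section{Proof of Proposition \ref{counter}}\label{A5}

The lemmas of Section \ref{Sver} and Lemma \ref{growth} do not use the cost condition, so they apply here. Let $h_\chi$ be the optimal value when only immediate dividends are allowed, and let $h(x)=\beta(x+2)1_{\{x\ge0\}}$. With $\mathcal A$ the generator of $X$, direct calculation gives
\[
(\mathcal A-\delta)h(x)=\beta(1-x-e^{-x})\le0,\qquad x\ge0 .
\]
As $h'=\beta$ on $[0,\infty)$, Dynkin's formula gives $h_\chi\le h$.

Starting from zero, pay out the whole surplus each time it reaches $\sqrt\chi$, until the first claim. This shows that
\[
h_\chi(0)\ge\frac{\beta\sqrt\chi-\chi}{e^{\sqrt\chi/2}-1}\longrightarrow2\beta\qquad(\chi\downarrow0).
\]
Since $h_\chi(x)\ge\beta x-\chi+h_\chi(0)$, we have $h_\chi\to h$ uniformly. Two facts follow for all small $\chi$.
\begin{enumerate}
\item[(i)] On $[0,1/10]$, $h_\chi$ is not a multiple of $W_\delta$. Indeed, these multiples form a closed set. It does not contain $h$, because $W_\delta$ is a combination of two exponentials with non-zero exponents.
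\item[(ii)] If $\chi_p=1/10$, then $v\ne h_\chi$. Otherwise, along a sequence $\chi\downarrow0$, the supermartingale property of Lemma \ref{dpp} would pass to $h$. This would give $\beta(1-x-e^{-x})+(x/3-1/10)^+\le0$ for all $x>0$. At $x=\log2$ the left-hand side equals $(1-\log2)/3-1/10>0$.
\end{enumerate}

Fix such a $\chi$, and suppose that for every $\chi_p\ge1/10$ some hybrid strategy is optimal. Since $\beta>\rho$ and $v(x)\ge\beta x-\chi$, Lemma \ref{growth} shows that its window is a half-line $[b_1,\infty)$. There are two cases.
\begin{itemize}
\item If $b_1\le b_p$, no periodic dividend is paid, and $v=h_\chi$.
\item If $b_1>b_p$, nothing is paid below $1/10$, because $b_p\ge\chi_p$. By \eqref{exit}, $v$ is then a multiple of $W_\delta$ on $[0,1/10]$.
\end{itemize}
By Lemma \ref{basic}, each of these two conclusions holds on a closed set of values $\chi_p\in[1/10,\infty)$. The two sets cover this interval and are disjoint by (i). The second contains $1/10$ by (ii), so it is the whole interval. However, removing the periodic dividends from a strategy shows that
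\[
0\le v(x)-h_\chi(x)\le\gamma\int_0^\infty e^{-\delta t}\,\E_x\big(\Xb(t)-\chi_p\big)^+dt\longrightarrow0\qquad(\chi_p\to\infty).
\]
Hence $h_\chi$ is a multiple of $W_\delta$ on $[0,1/10]$, which contradicts (i). \qed

\end{document}
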